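\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\VVI}{VVI}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{Unbounded components of the solution sets of monotone vector
variational inequalities: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
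\maketitle

\begin{abstract}
We give a short proof of Hieu's theorem that a disconnected weak or proper
Pareto solution set of a monotone vector variational inequality has no bounded
connected component. The scalarization weight is allowed to depend on the
unknown, and one application of Brouwer's fixed point theorem then takes the
place of the stability theory used in the original proof. A single argument
covers both solution sets, with no additional assumption.
\end{abstract}

\noindent\textbf{Keywords:} Monotone vector variational inequality; connected
component; unboundedness; scalarization; Brouwer's fixed point theorem

\section{Introduction}

Vector variational inequalities (VVIs) go back to Giannessi \cite{G80}. For a
monotone VVI on a compact convex set, the connectedness of the weak Pareto
solution set is due to Yen and Lee \cite{YL00}. On an unbounded constraint set,
connectedness can fail. Yen and Yao \cite{YY11} deduced from a stability theorem
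of Robinson that, for monotone affine data, it can fail only when all the
components are unbounded. Hieu \cite{H18} extended this to continuous monotone
data, for both the weak and the proper Pareto solution sets.

The proof in \cite{H18} shows that the weights whose scalarized problems have a
solution in a given bounded component form an open and closed set. Openness is
the difficult part. It is derived from two results of Facchinei and Pang on
perturbed variational inequalities
\cite[Proposition~5.5.3 and Theorem~5.5.15]{FP03}, and it also requires the
component to be isolated from the other solutions (see Remark~\ref{rem_compare}).
Hieu, K\"obis, K\"obis and Schm\"olling \cite[Section~4]{HKKS25} later carried
this scheme over to abstract multifunctions, with the stability properties taken
as hypotheses.

Our aim is to prove all four main theorems of \cite{H18} without any perturbation
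analysis. We follow a segment of weights until its solutions first reach a large
sphere. If the solutions collected inside the sphere fell into two separate
pieces, we could assign to each piece a weight belonging to the other one. The
variational inequality with this variable weight must have a solution, and that
solution can lie in neither piece. Brouwer's theorem is the only non-elementary
fact needed.

Some ingredients are borrowed. The device of turning a separation into a map
without fixed points, by means of a separating function, is used by Solan and
Solan \cite[Proposition~2.2]{SS21} in their proof of Browder's continuation
theorem \cite{B60}. The step which they describe as the harder one, the passage
from components to a separation, is avoided here by stopping at the sphere and
using the convexity of the scalar solution sets. Segments of weights are used in
\cite[Section~4]{H26} to study convex polynomial vector optimization. The two
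lemmas of Section~\ref{sec_pre} are classical, and we include their short proofs.

Section~\ref{sec_pre} also fixes the notation. Section~\ref{sec_basic} contains
the variable weight argument, and Section~\ref{sec_dis} deduces the main results.
Section~\ref{sec_ex} is devoted to two examples and some comments.

\section{Preliminaries}\label{sec_pre}

Throughout, $K\subset\R^n$ is nonempty, closed and convex. For a continuous map
$G:K\to\R^n$, the variational inequality $\VI(G,K)$ has the solution set
$$\Sol(G,K)=\{x\in K:\langle G(x),y-x\rangle\geq0\ \text{ for all } y\in K\}.$$
The map $G$ is \textit{monotone} if $\langle G(y)-G(x),y-x\rangle\geq 0$ for all
$x,y\in K$.

Fix continuous maps $F_1,\dots,F_m:K\to\R^n$ and write
$F(x)(u)=(\langle F_l(x),u\rangle)_{l=1}^m$. Let
$\Delta=\{\xi\in\R^m_+:\xi_1+\dots+\xi_m=1\}$, and let $\ri\Delta$ consist of the
points of $\Delta$ with positive coordinates. For a \textit{weight}
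$\xi\in\Delta$, put $F_\xi=\xi_1F_1+\dots+\xi_mF_m$.

\begin{definition}[see \cite{H18}]
The \textit{Pareto}, \textit{weak Pareto} and \textit{proper Pareto solution
sets} of the vector variational inequality $\VVI(F,K)$ are, respectively,
\begin{align*}
\Sol(F,K)&=\{x\in K:F(x)(x-y)\notin\R^m_+\setminus\{0\}\ \text{ for all }y\in K\},\\
\Sol^w(F,K)&=\{x\in K:F(x)(x-y)\notin\inte\R^m_+\ \text{ for all }y\in K\},\\
\Sol^{pr}(F,K)&=\textstyle\bigcup_{\xi\in\ri\Delta}\Sol(F_\xi,K).
\end{align*}
The problem is \textit{monotone} if every $F_l$, and hence every $F_\xi$, is
monotone.
\end{definition}

We use the scalarization formula of \cite{LKLY98},
\begin{equation}\label{scal}
\Sol^w(F,K)=\bigcup_{\xi\in\Delta}\Sol(F_\xi,K).
\end{equation}
It holds because, by the separation theorem, the convex set
$\{F(x)(x-y):y\in K\}$ misses $\inte\R^m_+$ exactly when
$\langle\xi,\cdot\rangle$ is nonpositive on it for some $\xi\in\Delta$.

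\begin{lemma}[Minty \cite{M62}]\label{lem_convex}
If $G:K\to\R^n$ is continuous and monotone, then $\Sol(G,K)$ is convex.
\end{lemma}

\begin{proof}
By monotonicity, $\Sol(G,K)$ lies in the convex set of all $x\in K$ such that
$\langle G(z),z-x\rangle\geq0$ for every $z\in K$. Conversely, let $x$ be in that
set and $y\in K$. Taking $z=x+t(y-x)$, dividing by $t$ and letting
$t\downarrow0$, we get $\langle G(x),y-x\rangle\geq0$. So the two sets are equal.
\end{proof}

\begin{lemma}[cf.\ \cite{HS66} and {\cite[Section~2.2]{FP03}}]\label{lem_exist}
Let $G:K\to\R^n$ be continuous, $B$ be a closed ball, and $p\in K\cap\inte B$. If
$\langle G(x),x-p\rangle\geq0$ for all $x\in K\cap\partial B$, then
$\Sol(G,K)\cap B\neq\emptyset$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the metric projection onto $K\cap B$. By Brouwer's theorem, the
continuous self-map $x\mapsto\Pi(x-G(x))$ of this nonempty compact convex set has
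a fixed point $\bar x$. This says that $\bar x$ minimizes the linear function
$\ell=\langle G(\bar x),\cdot\rangle$ over $K\cap B$. The minimum is attained in
$\inte B$, for if $\bar x\in\partial B$, then $\ell(p)\leq\ell(\bar x)$. Hence it
is a local, and by convexity a global, minimum of $\ell$ over $K$. Thus
$\bar x\in\Sol(G,K)$.
\end{proof}

\section{The basic multifunction on a segment}\label{sec_basic}

As in \cite{H18}, we call $S(\xi)=\Sol(F_\xi,K)$, $\xi\in\Delta$, the
\textit{basic multifunction}, and we write $S(I)=\bigcup_{\xi\in I}S(\xi)$. The
graph
$$\gph S=\{(\xi,x)\in\Delta\times K:\langle F_\xi(x),y-x\rangle\geq0
\ \text{ for all }y\in K\}$$
is closed, by continuity. So, for compact $I\subset\Delta$ and $D\subset\R^n$,
the sets
\begin{equation}\label{compact}
S(I)\cap D\quad\text{and}\quad\{\xi\in I:S(\xi)\cap D\neq\emptyset\}
\quad\text{are compact},
\end{equation}
being the two projections of $\gph S\cap(I\times D)$.

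\begin{proposition}\label{prop_key}
Let $\VVI(F,K)$ be monotone. Let $I=[\alpha,\gamma]\subset\Delta$ be a segment,
possibly a point, and let $B$ be a closed ball such that
\begin{equation}\label{sphere}
S(\xi)\cap\partial B=\emptyset\quad\text{for all }\xi\in I\setminus\{\gamma\}.
\end{equation}
If $Y=S(I)\cap B$ is nonempty, then $Y$ is connected and meets $S(\gamma)$.
\end{proposition}

\begin{proof}
By \eqref{compact}, $Y$ is compact. Suppose that the conclusion fails. Then $Y$
is the union of disjoint compact sets $P$ and $Q$ with
$$P\neq\emptyset,\qquad P\cap S(\gamma)=\emptyset.$$
Indeed, if $Y$ misses $S(\gamma)$, take $P=Y$ and $Q=\emptyset$. If $Y$ is
disconnected, split it into two nonempty compact parts, and let $Q$ be a part
containing the convex set $S(\gamma)\cap B$.

By \eqref{sphere}, $P\subset\inte B$. Choose $p\in P$ and $\eta\in I$ with
$p\in S(\eta)$. The subset $S(\eta)\cap B$ of $Y$ is convex by
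Lemma~\ref{lem_convex} and contains $p$, so it lies in $P$. Therefore
$$Q\cap S(\eta)=\emptyset.$$

The nonempty compact sets $P$ and $Z=Q\cup\partial B$ are disjoint, so
$$w(x)=\frac{\dist(x,Z)\,\gamma+\dist(x,P)\,\eta}{\dist(x,Z)+\dist(x,P)}$$
defines a continuous map $w:\R^n\to I$, equal to $\gamma$ on $P$ and to $\eta$ on
$Z$. Consider the continuous map $G(x)=F_{w(x)}(x)$ on $K$. For
$x\in K\cap\partial B$, the monotonicity of $F_\eta$ gives
\begin{equation}\label{boundary}
\langle G(x),x-p\rangle=\langle F_\eta(x),x-p\rangle
\geq\langle F_\eta(p),x-p\rangle\geq0 .
\end{equation}
By Lemma~\ref{lem_exist}, $\VI(G,K)$ has a solution $\bar x\in B$. This means
that $\bar x\in S(w(\bar x))$, and so $\bar x\in Y$. If $\bar x\in P$, then
$\bar x\in P\cap S(\gamma)$. If $\bar x\in Q$, then $\bar x\in Q\cap S(\eta)$.
Both sets are empty, a contradiction.
\end{proof}

\section{Disconnectedness and unboundedness}\label{sec_dis}

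The results on the different solution sets are special cases of one statement.

\begin{theorem}\label{thm_main}
Let $\VVI(F,K)$ be monotone and $\Lambda\subset\Delta$ be convex. If $S(\Lambda)$
has a bounded connected component $\A$, then $\emptyset\neq S(\beta)\subset\A$
for every $\beta\in\Lambda$. In particular, $S(\Lambda)=\A$ is connected.
\end{theorem}

\begin{proof}
Choose $\alpha\in\Lambda$ with $S(\alpha)\cap\A\neq\emptyset$ and a closed ball
$B$ with $\A\subset\inte B$. Given $\beta\in\Lambda$, the set
$$E=\{\xi\in[\alpha,\beta]:S(\xi)\cap\partial B\neq\emptyset\}$$
is compact by \eqref{compact}. Let $\gamma$ be the point of $E\cup\{\beta\}$
nearest to $\alpha$. Then \eqref{sphere} holds for
$I=[\alpha,\gamma]\subset\Lambda$, and the subset $Y=S(I)\cap B$ of $S(\Lambda)$
meets $\A$. By Proposition~\ref{prop_key}, $Y$ is connected, so $Y\subset\A$.
By the same proposition, the convex subset $S(\gamma)$ of $S(\Lambda)$ meets $Y$.
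Hence
$$\emptyset\neq S(\gamma)\subset\A\subset\inte B.$$
It follows that $\gamma\notin E$, and so $\gamma=\beta$.
\end{proof}

\subsection{Weak Pareto solution sets}

\begin{theorem}[{\cite[Theorems~4.1 and 4.2]{H18}}]\label{thm_weak}
Let $\VVI(F,K)$ be monotone.
\begin{description}
\item[\rm(a)] If $\Sol^w(F,K)$ is disconnected, then all its connected components
are unbounded.
\item[\rm(b)] If $\Sol^w(F,K)$ is nonempty and bounded, then it is connected, and
$S(\xi)\neq\emptyset$ for all $\xi\in\Delta$.
\end{description}
\end{theorem}

\begin{proof}
By \eqref{scal}, $\Sol^w(F,K)=S(\Delta)$. Both assertions follow from
Theorem~\ref{thm_main} with $\Lambda=\Delta$.
\end{proof}

\subsection{Proper Pareto solution sets}

\begin{theorem}[{\cite[Theorems~4.3 and 4.4]{H18}}]\label{thm_proper}
Let $\VVI(F,K)$ be monotone.
\begin{description}
\item[\rm(a)] If $\Sol^{pr}(F,K)$ is disconnected, then all its connected
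components are unbounded.
\item[\rm(b)] If $\Sol^{pr}(F,K)$ is nonempty and bounded, then it is connected.
\item[\rm(c)] If $K$ is polyhedral, then {\rm(a)} and {\rm(b)} also hold for
$\Sol(F,K)$.
\end{description}
\end{theorem}

\begin{proof}
For (a) and (b), take $\Lambda=\ri\Delta$ in Theorem~\ref{thm_main}. As in
\cite{H18}, (c) follows from the theorem of Lee and Yen \cite{LY01} that
$\Sol(F,K)=\Sol^{pr}(F,K)$ whenever $K$ is a polyhedral convex set.
\end{proof}

\section{Examples and remarks}\label{sec_ex}

\subsection{Examples}

The first example shows Proposition~\ref{prop_key} at work in a problem whose
solutions do reach the sphere.

\begin{example}[{see \cite[Example~4.2]{HKKS25}}]
On $K=\R^2$, take the monotone maps
$$F_1(x)=(1+x_2,\,1-x_1),\qquad F_2(x)=(1-x_2,\,1+x_1).$$
With $s=\xi_1-\xi_2\in[-1,1]$, we have $F_\xi(x)=(1+sx_2,\,1-sx_1)$. Thus
$S(\xi)=\{(1/s,-1/s)\}$ for $s\neq0$, and $S(\xi)=\emptyset$ for $s=0$. The set
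$\Sol^w(F,K)=\{(r,-r):|r|\geq1\}$ consists of two rays. Let $B$ have center $0$
and radius $\sqrt2R$, where $R>1$. On the way from $\alpha=(1,0)$ to
$\beta=(0,1)$, the solutions first reach $\partial B$ at the weight $\gamma$ with
$s=1/R$. The set $S([\alpha,\gamma])\cap B=\{(r,-r):1\leq r\leq R\}$ is
connected, whereas $S([\alpha,\beta])\cap B$ is not.
\end{example}

The second example shows that a closed graph and convex values of $S$ are not
enough, so the use of monotonicity in \eqref{boundary} is essential.

\begin{example}
On $K=\R$, take the non-monotone functions $F_1(x)=x^2$ and $F_2(x)=(x-1)^2$.
Then $S(1,0)=\{0\}$, $S(0,1)=\{1\}$, and $S(\xi)=\emptyset$ for
$\xi\in\ri\Delta$. All values of $S$ are convex, but $\Sol^w(F,K)=\{0,1\}$ is
bounded and disconnected.
\end{example}

\subsection{Remarks}

\begin{remark}\label{rem_compare}
The openness proof in \cite[Proposition~3.3]{H18} uses a neighborhood of the
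bounded component $\A$ that contains no solution outside $\A$. Since a component
of a subset of $\R^n$ need not be relatively open, the existence of such a
neighborhood calls for a further argument. The question does not arise above: $B$
is any ball with $\A$ in its interior, and the only separation we use comes from
the definition of disconnectedness.
\end{remark}

\begin{remark}
In Lemma~\ref{lem_convex} and in \eqref{boundary}, monotonicity serves only to
pass from $\langle F_\xi(x),y-x\rangle\geq0$ to
$\langle F_\xi(y),y-x\rangle\geq0$. So Theorem~\ref{thm_main} remains true, with
the same proof, if $F_\xi$ is merely pseudomonotone for every $\xi\in\Lambda$.
\end{remark}

\begin{remark}
The two questions at the end of \cite{H18}, on the Pareto solution set over a
general closed convex set and on symmetric monotone problems, are not settled by
this argument.
\end{remark}

\begin{thebibliography}{99}

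\bibitem{B60} F.E. Browder, On continuity of fixed points under deformations of
continuous mappings, Summa Brasil. Math. 4 (1960), 183--191.

\bibitem{FP03} F. Facchinei and J.-S. Pang, Finite-Dimensional Variational
Inequalities and Complementarity Problems, Springer, New York, 2003.

\bibitem{G80} F. Giannessi, Theorems of alternative, quadratic programs and
complementarity problems, in: R.W. Cottle, F. Giannessi and J.-L. Lions (eds.),
Variational Inequalities and Complementarity Problems, Wiley, New York, 1980,
151--186.

\bibitem{HS66} P. Hartman and G. Stampacchia, On some non-linear elliptic
differential-functional equations, Acta Math. 115 (1966), 271--310.

\bibitem{H18} V.T. Hieu, Disconnectedness and unboundedness of the solution sets
of monotone vector variational inequalities, arXiv:1804.01078 (2018).

\bibitem{H26} V.T. Hieu, A connectedness result for convex polynomial
multi-objective optimization without boundedness, arXiv:2610.01029 (2026).

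\bibitem{HKKS25} V.T. Hieu, E.A.S. K\"obis, M.A. K\"obis and P.H. Schm\"olling,
Unboundedness of the images of set-valued mappings having closed graphs:
application to vector optimization, J. Global Optim. 91 (2025), 217--234.

\bibitem{LKLY98} G.M. Lee, D.S. Kim, B.S. Lee and N.D. Yen, Vector variational
inequality as a tool for studying vector optimization problems, Nonlinear Anal.
34 (1998), 745--765.

\bibitem{LY01} G.M. Lee and N.D. Yen, A result on vector variational inequalities
with polyhedral constraint sets, J. Optim. Theory Appl. 109 (2001), 193--197.

\bibitem{M62} G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke
Math. J. 29 (1962), 341--346.

\bibitem{SS21} E. Solan and O.N. Solan, Browder's theorem through Brouwer's fixed
point theorem, arXiv:2107.02428 (2021).

\bibitem{YL00} N.D. Yen and G.M. Lee, On monotone and strongly monotone vector
variational inequalities, in: F. Giannessi (ed.), Vector Variational Inequalities
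and Vector Equilibria, Kluwer, Dordrecht, 2000, 467--478.

\bibitem{YY11} N.D. Yen and J.-C. Yao, Monotone affine vector variational
inequalities, Optimization 60 (2011), 53--68.

\end{thebibliography}

\end{document}
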